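\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{result}{Result}
\def\cE{\mathcal{E}}\def\cG{\mathcal{G}}\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}\def\cN{\mathcal{N}}\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}\def\cQ{\mathcal{Q}}\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}\def\tO{\widetilde{\mathcal{O}}}
\def\mE{\mathbb{E}}\def\mP{\mathbb{P}}\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Sc}{Sc}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\tr}{tr}

\title{Effective Resistances with a Near-Linear Number of Messages:\\ Algorithms and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Effective resistances (ER) identify the bottlenecks of a network and can speed up randomized gossiping, but computing them can cost far more communication than the gossiping itself. We study this cost in synchronous networks with $n$ nodes, $m$ edges, polynomially bounded integer weights, $\cO(\log n)$-bit messages and free local computation. Our algorithms are randomized, and we count the total number of messages. On every connected graph, $\tO(m)$ messages suffice to solve a Laplacian system to inverse-polynomial accuracy, and $\tO(m/\eps^2)$ suffice for each node to learn the resistances of its edges to relative error $\eps$. Our main result is that, if nodes know the identifiers of their neighbors, $\tO(n/\eps^2)$ messages suffice to build a spectral sparsifier, to solve a Laplacian system to relative error $\eps$ in the energy norm, and to give the nodes short labels from which the resistance of any pair can be read to relative error $\eps$. On a dense graph, almost all edges then carry no message. None of these bounds depends on the diameter or the spectral gap. For constant accuracy and polynomially many rounds, both resistance bounds are optimal in the worst case up to polylogarithmic factors.
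\end{abstract}

\noindent\textbf{Keywords:} distributed algorithms, effective resistance, message complexity, Laplacian systems, spectral sparsification, randomized gossiping

\section{Introduction}
Consider a connected undirected graph $\cG=(\cN,\cE,w)$ with $n$ nodes and $m$ edges, whose nodes are agents that can talk only to their neighbors. If the weights are read as conductances and $\cL$ is the weighted Laplacian, the effective resistance between nodes $u$ and $v$ is
\[
R_{uv}=\cL^\dagger_{uu}+\cL^\dagger_{vv}-2\cL^\dagger_{uv}.
\]
Sampling each edge $e$ at a rate proportional to $w_eR_e$ gives a spectral sparsifier, that is, a sparse reweighted subgraph with nearly the same Laplacian quadratic form \cite{SS}. Activating the edges at these rates gives the ER gossiping method of Aybat and G\"urb\"uzbalaban \cite{AG}. Can, Soori, Aybat, Dehnavi and G\"urb\"uzbalaban \cite{Can} proved that it is faster than uniform gossiping by a factor $\Theta(n)$ on barbell graphs.

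The agents must first compute the resistances, and \cite{Can} stresses the need to do so with few communications in total. The Kaczmarz method used there converges linearly, but its rate bound on the barbell graph is $1-\Theta(n^{-5})$ per iteration. For a barbell with $50$ nodes, \cite{Can} reports $7.9\times10^6$ communications per node to compute the weights and $566$ to use them. This raises the question of how many messages effective resistances really require.

There are two apparent obstacles. An algorithm that uses every edge pays at least $m$ messages. An algorithm that gathers a summary from every node pays the sum of the distances to the gathering point. Both costs are of order $n^2$ for two cliques joined by a long path.

\textbf{Contributions.} We show that neither cost is necessary when nodes know the identifiers of their neighbors. In the synchronous model of Section~\ref{sec:model}, a polylogarithmic number of messages per node, on average, gives a spectral sparsifier, approximate electrical potentials, and labels that encode all pairwise resistances to any fixed accuracy. This holds on every connected graph with polynomially bounded integer weights.

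The proof has two parts. The first is a Laplacian solver that uses $\tO(m)$ messages and needs no initial knowledge of neighbors. It performs nested dissection on low-diameter partitions. A general graph has no small separators, but only $\cO(m/2^j)$ nodes lie on cluster boundaries at distance scale $2^j$, so each scale costs $\tO(m)$.

The second part lets a node recognize its important edges without using them. We connect every node to a common ground with the same conductance $\gamma$. We prove that every edge has an endpoint, and one of $\cO(\log n)$ values of $\gamma$, for which a test current across the edge is clearly visible in the potential of \emph{that endpoint alone} (Lemma~\ref{lem:ground}). Test currents come from a common hash function, and the potentials are computed on a sparse approximation found earlier. Sparsification thus reduces to polylogarithmically many solves on sparse subgraphs.

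We also prove lower bounds for the two resistance tasks. For constant accuracy and polynomially many rounds, they match the upper bounds up to polylogarithmic factors.

\textbf{Related work.} King, Kutten and Thorup \cite{KKT} showed that $\tO(n)$ messages suffice for a minimum spanning tree when nodes know their neighbors, using cancellations similar to those in graph sketches \cite{AGM}. Gmyr and Pandurangan \cite{GP} extended this to verification problems and to an $\cO(\log n)$-approximation of the minimum cut. Robinson \cite{Rob} proved that constant-stretch spanners need polynomially more than $n$ messages in polynomial time. Distributed Laplacian solvers with almost optimal \emph{round} complexity, up to a factor $n^{o(1)}$, are given in \cite{FGL,ALH}, and Koutis and Xu \cite{KX} construct spectral sparsifiers with $\tO(m)$ communication. The algorithms of \cite{FGL,ALH,KX} communicate over all edges. In all-to-all models, resistances can be obtained by sharing a sparsifier with every machine; see, e.g., \cite{AH}. We know of no earlier $\tO(n)$-message algorithm for sparsifiers or resistances on general networks, and of no earlier $m\polylog n$ message bound for Laplacian systems.

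The closest techniques come from other models. Kapralov, Lee, Musco, Musco and Sidford \cite{KLM} recover edges of high resistance as heavy coordinates of subsampled electrical flows, along a chain of successively better approximations as in \cite{LMP}. We use both ideas. Their decoder examines all pairs of nodes, and the faster decoder of \cite{KMM} compares nodes within buckets of a locality-sensitive hash. Both decoders hold all sketches in one place. Lemma~\ref{lem:ground} removes the need to compare the sketches of different nodes. Our solver combines nested dissection \cite{LRT} and sparsified Schur complements \cite{KLP,GHP} with the partitions of \cite{MPX}. Sparsification with limited independence is due to \cite{DMV}.

\textbf{Outline.} Section~\ref{sec:prelim} describes the model and the tools that we cite. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:concl} concludes. Two concentration bounds are proved in Appendix~\ref{sec:app}.

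\textbf{Notation.} The basis vector of node $u$ is $\chi_u$, and $b_{uv}\triangleq\chi_u-\chi_v$. For an edge $e=\{u,v\}$, where $u$ has the smaller identifier, $b_e\triangleq b_{uv}$. We write $\cL_\cH$ for the Laplacian of a graph $\cH$ and $\cL(E)$ for that of a set $E$ of weighted edges. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_A^2\triangleq x^\top Ax$. For positive semidefinite matrices or nonnegative numbers, $A\approx_\eta B$ means $\exp(-\eta)B\preceq A\preceq\exp(\eta)B$. The symbol $\tO$ hides a fixed power of $\log n$. ``With high probability'' (w.h.p.) means with probability at least $1-n^{-c}$ for any prescribed constant $c$.

\section{Preliminaries}\label{sec:prelim}
\subsection{Communication model}\label{sec:model}
We use the standard synchronous CONGEST model. The graph is simple and connected, and $n\ge2$. Edge weights and the distinct node identifiers are positive integers bounded by a fixed power of $n$. Each node knows $n$, its own identifier and the weights of its edges, and has private random bits. All nodes start together. In each round a node may send one message of $\cO(\log n)$ bits over each of its edges. The cost is the total number of messages, so a packet relayed over $\ell$ edges is charged $\ell$ times. Local computation is free.

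The network is \emph{neighbor-aware} if each node also knows the identifiers of its neighbors at the start. This is usually called the $KT_1$ model. Any network becomes neighbor-aware after $2m$ messages.

A \emph{known subgraph} $\cH$ is a connected spanning subgraph of $\cG$ with its own positive integer weights, such that each node knows its edges in $\cH$ and their weights. We write $m_\cH$ for its number of edges. The smallest positive eigenvalue of its Laplacian satisfies the standard bound $\lambda_2(\cL_\cH)\ge n^{-2}$.

\subsection{Grounded Laplacians}
A \emph{grounded Laplacian} is a Laplacian plus a nonnegative diagonal matrix. It describes a graph with one extra node, the ground, held at potential zero. Let $A$ be a positive definite grounded Laplacian whose indices are split into $F$ and $T$. It is standard that $A^{-1}$ is entrywise nonnegative, and that the Schur complement $\Sc(A,T)\triangleq A_{TT}-A_{TF}A_{FF}^{-1}A_{FT}$ is a grounded Laplacian. Moreover,
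\begin{equation}\label{eq:block}
A^{-1}=D+U\,\Sc(A,T)^{-1}U^\top,\qquad
D\triangleq\begin{bmatrix}A_{FF}^{-1}&0\\0&0\end{bmatrix},\quad
U\triangleq\begin{bmatrix}-A_{FF}^{-1}A_{FT}\\ I\end{bmatrix}.
\end{equation}
In particular $\Sc(A,T)^{-1}=(A^{-1})_{TT}$, so the eigenvalues of $\Sc(A,T)$ lie between the extreme eigenvalues of $A$. The matrix $U$ is nonnegative, and its row sums are at most one because $A\one\ge0$.

\subsection{Tools from the literature}
\begin{theorem}\label{thm:tools} The following statements hold.
\begin{enumerate}
\item[(i)] \cite{KKT} A neighbor-aware network can construct a rooted spanning tree w.h.p.\ with $\tO(n)$ messages and rounds.
\item[(ii)] \cite{MPX} Let $0<\beta\le1/2$. Let each node $v$ of a graph draw an independent exponential variable $\delta_v$ of rate $\beta$, and assign each node $u$ to the center $v$ that minimizes $\mathrm{dist}(u,v)-\delta_v$, where $\mathrm{dist}$ is hop distance. Each edge joins different clusters with probability $\cO(\beta)$. Each cluster contains shortest paths from its members to its center, and w.h.p.\ these have length $\cO(\beta^{-1}\log n)$.
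\item[(iii)] \cite{BSS} For $0<\eta\le1$, every weighted graph on $q$ nodes has a reweighted subgraph with $\cO(q/\eta^2)$ edges whose Laplacian is $\approx_\eta$ the original one.
\item[(iv)] \cite{Ach} Fix $n^{\cO(1)}$ vectors and $0<\eps\le1$. If $Q$ has $q=\Theta(\eps^{-2}\log n)$ rows of independent uniform signs, then w.h.p.\ $\|Qy\|^2/q\approx_\eps\|y\|^2$ for each of these vectors $y$.
\item[(v)] \cite{Tro} Let $X_e$ be independent symmetric $n\times n$ matrices with mean zero, $\|X_e\|\le\beta$ and $\|\sum_e\mE X_e^2\|\le\beta$. Then $\mP(\|\sum_eX_e\|\ge t)\le2n\exp(-t^2/(3\beta))$ for $0<t\le1$.
\end{enumerate}
\end{theorem}

As explained in \cite{MPX}, the partition in (ii) is computed by a breadth-first search in which the centers start at shifted times. Ties are broken by the fractional parts of the starting times, of which $\cO(\log n)$ bits suffice w.h.p. Each node announces its center once, so this takes $\cO(1)$ messages per edge and $\cO(\beta^{-1}\log n)$ rounds.

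All our algorithms begin with (i). A broadcast or a sum of $\cO(\log n)$-bit numbers then costs $\cO(n)$ messages. In particular, the root can broadcast a random polynomial of degree $k-1$ over a binary field of size $n^{\cO(1)}$ with $\cO(kn)$ messages. Evaluating it at pairs of identifiers gives \emph{$k$-wise independent edge values}. In a neighbor-aware network, both endpoints of an edge know its value without using the edge.

We also use Foster's identity $\sum_{e\in\cE}w_eR_e=n-1$, and the \emph{median-of-means} estimate: $\cO((1+\sigma^2/t^2)\log n)$ independent copies of a variable of variance at most $\sigma^2$ determine its mean within $t$ w.h.p.

\section{Main Results}\label{sec:main}
All results are in the model of Section~\ref{sec:model}, and $1/n\le\eps\le1$. The guarantees of Results~\ref{res:m}--\ref{res:labels} hold w.h.p.\ on every graph in that model, and the number of rounds obeys the same bound as the number of messages. The first result does not need neighbor-awareness.

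\begin{result}\label{res:m}
\emph{(a)} Let $d\perp\one$ with $\|d\|_\infty\le1$, where node $u$ knows $d_u$, and let $0<\delta\le1/2$. With $m\polylog(n/\delta)$ messages, each node $u$ can compute $x_u$ so that $\|x-\cL^\dagger d\|\le\delta$.

\emph{(b)} With $\tO(m/\eps^2)$ messages, both endpoints of every edge $e$ can compute a common value $\widetilde R_e\approx_\eps R_e$.
\end{result}

The next two results replace $m$ by $n$.

\begin{result}\label{res:sparse}
With $\tO(n/\eps^2)$ messages, a neighbor-aware network can compute a known subgraph $\cH$ with $\cO(n\eps^{-2}\log^2n)$ edges and $\cL_\cH\approx_\eps\cL$.
\end{result}

\begin{result}\label{res:labels}
A neighbor-aware network can do each of the following.

\emph{(a)} With $\tO(n/\eps^2)$ messages, give every node a label of $\tO(1/\eps^2)$ bits so that, for all $u\ne v$, a fixed function of the labels of $u$ and $v$ is $\approx_\eps R_{uv}$.

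\emph{(b)} With $\tO(n/\eps^2)$ messages, given $d\perp\one$ with $\|d\|_\infty=1$, compute $x$ with $\|x-\cL^\dagger d\|_\cL\le\eps\|\cL^\dagger d\|_\cL$. Here node $u$ holds $d_u$ and outputs $x_u$.

\emph{(c)} With $\tO(n)$ messages, estimate $\lambda_2(\cL)$ within a factor of two.
\end{result}

Finally, Results~\ref{res:m}(b) and \ref{res:labels}(a) are nearly optimal for constant accuracy.

\begin{result}\label{res:lower}
Consider an algorithm for neighbor-aware networks that stops within $n^{\cO(1)}$ rounds and succeeds with probability at least $2/3$ on every graph with weights at most $n^2$. Let $n$ be large.

\emph{(a)} Suppose that it tells both endpoints of every edge its resistance within a factor of two. Then for every integer $1\le q\le n/3$, it sends $\Omega(m/\log n)$ messages in expectation on some graph with $m=\Theta(nq)$ edges.

\emph{(b)} Suppose that it produces labels as in Result~\ref{res:labels}(a), of any length and accurate within a factor of two. Then it sends $\Omega(n)$ messages in expectation on some graph.
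\end{result}

\begin{remark}
Result~\ref{res:m}(b) performs the pre-computation stage of ER gossiping \cite{Can} on an unweighted graph. Let node $u$ wake up at rate $\sum_{v:\{u,v\}\in\cE}\widetilde R_{uv}$ and call $v$ with probability proportional to $\widetilde R_{uv}$. Each activation probability $P_{uv}$ is then within a factor $\exp(2\eps)$ of its exact ER value. The expected iteration matrix is $I-\frac12\sum_{u,v}P_{uv}b_{uv}b_{uv}^\top$, so its spectral gap is within the same factor of that of exact ER gossiping.
\end{remark}

\begin{remark}
The bounds concern the total number of messages, and individual nodes may handle far more than the average. The polylogarithmic factors are large and have not been optimized. We make no claim about performance on small networks.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}
For a known subgraph $\cH$ and a power of two $\gamma>0$, we write
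\[
\Gamma^\gamma\triangleq(\cL_\cH+\gamma I)^{-1}.
\]
Powers of two may have negative exponents. The ground is only a computational device and carries no messages.

Each algorithm below is a sequence of phases whose message bounds are known to all nodes. Apart from the constructions in Theorem~\ref{thm:tools}(i)--(ii), whose durations were given above, some message is sent in every round of an unfinished phase. We can therefore give each phase a fixed time slot, and the bounds on rounds follow from those on messages.

\subsection{Proof of Result~\ref{res:m} via nested dissection}

\begin{proposition}\label{prop:solver}
Let $\cH$ be a known subgraph, and let each node $u$ hold $d_u$. Let $N\ge n$ be a commonly known upper bound on the weights of $\cH$, on $\|d\|_\infty$, and on $\gamma$ and $1/\gamma$. With $m_\cH\polylog N$ messages, the nodes can compute w.h.p.\ a vector $x$ with $\|x-\Gamma^\gamma d\|\le1/N$. If $d\perp\one$, the same holds with $\cL_\cH^\dagger$ in place of $\Gamma^\gamma$.
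\end{proposition}

\begin{proof}
All edges, weights and distances in this proof refer to $\cH$.

\emph{Step 1: cells.} For $j=1,\dots,h$, draw $\cO(\log n)$ partitions as in Theorem~\ref{thm:tools}(ii) with $\beta=2^{-j}$. Count the edges that each one cuts, and let $\cQ_j$ be one that cuts the fewest. By Markov's inequality, w.h.p.\ $\cQ_j$ cuts at most $c_1m_\cH2^{-j}$ edges, for a constant $c_1\ge1$. Let $h=\cO(\log n)$ be the least integer with $c_1m_\cH2^{-h}<1$. This step takes $\tO(m_\cH)$ messages and rounds.

Let $\cP_0$ be the partition into singletons. For $j\ge1$, let $\cP_j$ be the common refinement of $\cQ_j,\dots,\cQ_h$, so that $\cP_{j-1}$ refines $\cP_j$. We call the parts \emph{cells}. A cell of $\cP_j$ is named by its centers in $\cQ_j,\dots,\cQ_h$, and its \emph{host} is its center in $\cQ_j$. Let $E_j$ be the set of edges cut by $\cP_j$, and let $T_j$ be the set of their endpoints. Then
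\[
\cN=T_0\supseteq T_1\supseteq\dots\supseteq T_h=\emptyset,\qquad |T_j|\le2|E_j|=\cO(m_\cH2^{-j}).
\]
Each node knows its cells and its edges in every $E_j$.

A node reaches its level-$j$ host in $\cO(2^j\log n)$ hops along the search tree of $\cQ_j$. The host can answer along the same path, since the relays remember where each packet came from. We have
\begin{equation}\label{eq:cost}
(|E_{j-1}|+|T_{j-1}|)\cdot\cO(2^j\log n)=\cO(m_\cH\log n).
\end{equation}
Thus exchanging $\polylog N$ bits with the level-$j$ hosts for every element of $E_{j-1}$ and $T_{j-1}$ costs $m_\cH\polylog N$ messages.

\emph{Step 2: elimination.} Put $\eta=1/(4h)$. For each $C\in\cP_j$ we construct a grounded Laplacian $S_C$ indexed by $C\cap T_j$. We start from $S_{\{u\}}=[\gamma]$ at level $0$. For $j\ge1$, the host of $C\in\cP_j$ collects
\[
K_C\triangleq\cL(\{e\in E_{j-1}:e\subseteq C\})+\bigoplus_{C'\in\cP_{j-1},\,C'\subseteq C}S_{C'},
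\]
which is indexed by $C\cap T_{j-1}$. It applies Theorem~\ref{thm:tools}(iii), counting the ground as a node, to obtain
\[
S_C\approx_\eta\Sc(K_C,C\cap T_j)\quad\text{with}\quad\cO(h^2|C\cap T_j|)\text{ edges}.
\]
It divides these edges evenly among the nodes of $C\cap T_j$, which pass them to their next host. By induction, $S_C\succeq\exp(-j\eta)\gamma I\succeq\frac\gamma2I$, so all these Schur complements exist.

Define $A_j\triangleq\cL(E_j)+\bigoplus_{C\in\cP_j}S_C$, indexed by $T_j$. Then $A_0=\cL_\cH+\gamma I$ and
\begin{equation}\label{eq:split}
A_{j-1}=\cL(E_j)+\bigoplus_{C\in\cP_j}K_C.
\end{equation}
The matrix $\cL(E_j)$ vanishes outside $T_j\times T_j$. Therefore
\begin{equation}\label{eq:chain}
\Sc(A_{j-1},T_j)=\cL(E_j)+\bigoplus_{C\in\cP_j}\Sc(K_C,C\cap T_j)\approx_\eta A_j.
\end{equation}
It follows that $\|S_C\|\le\|A_j\|\le2\|A_0\|=N^{\cO(1)}$. The host can sparsify with accuracy $\eta/2$ and then round each weight up to a multiple of $N^{-\cO(1)}$. By the lower bound $\frac\gamma2I$, rounding loses at most another $\eta/2$. Each weight then has $\cO(\log N)$ bits, and by \eqref{eq:cost} this step costs $m_\cH\polylog N$ messages.

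\emph{Step 3: an approximate inverse.} Let $D_j$ and $U_j$ be the matrices in \eqref{eq:block} for $A=A_{j-1}$ and $T=T_j$. Let $Z_h$ be the empty matrix and put
\[
Z_{j-1}\triangleq D_j+U_jZ_jU_j^\top.
\]
By \eqref{eq:block}, \eqref{eq:chain} and downward induction, $Z_j\approx_{(h-j)\eta}A_j^{-1}$. Hence $Z_0\approx_{1/4}A_0^{-1}$.

By \eqref{eq:split}, $D_j$ and $U_j$ are block diagonal over the cells of $\cP_j$, and the blocks of $C$ depend only on $K_C$. So the host of $C$ can apply them. To compute $y^0=Z_0g^0$, we run
\[
g^j=U_j^\top g^{j-1}\quad(j=1,\dots,h),\qquad
y^{j-1}=D_jg^{j-1}+U_jy^j\quad(j=h,\dots,1).
\]
At level $j$, each node of $T_{j-1}$ exchanges $\cO(1)$ numbers with its host, so \eqref{eq:cost} applies again.

\emph{Step 4: iteration and rounding.} Start from $x=0$ and iterate $x\gets x+Z_0(d-A_0x)$. Each iteration multiplies the error in the norm $\|\cdot\|_{A_0}$ by at most $\exp(1/4)-1<1/3$, so $\cO(\log N)$ iterations suffice. Multiplication by $A_0$ sends one number each way over each edge.

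Round every transmitted number to a multiple of $\tau$. The matrices $U_j^\top$ do not increase the $\ell_1$ norm, the matrices $U_j$ do not increase the $\ell_\infty$ norm, and $\|D_j\|\le2/\gamma$. Thus one iteration is perturbed by at most $N^{\cO(1)}\tau$, and by contraction so is the final vector. The same norm bounds show that all numbers are at most $N^{\cO(1)}$ in absolute value. Taking $\tau=N^{-\cO(1)}$ proves the first claim with $\cO(\log N)$ bits per number.

For $d\perp\one$, the bound $\lambda_2(\cL_\cH)\ge n^{-2}$ gives $\|\Gamma^\gamma d-\cL_\cH^\dagger d\|\le\gamma n^4\|d\|$. The second claim follows by taking $N^{-9}\le\gamma\le N^{-8}$ and applying the first with $N^9$ in place of $N$.
\end{proof}

Taking $\cH=\cG$ proves Result~\ref{res:m}(a). For part (b) we use the random projection of \cite{SS}.

\begin{lemma}\label{lem:jl}
Suppose that the weights of a known subgraph $\cH$, as well as $\gamma$ and $1/\gamma$, are at most $n^{\cO(1)}$. With $\tO(m_\cH/\eps^2)$ messages, each node $u$ can compute a vector $z_u$ of $\tO(1/\eps^2)$ bits such that w.h.p., for all $u\ne v$,
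\[
\|z_u\|^2\approx_{\eps/2}\Gamma^\gamma_{uu},\qquad\|z_u-z_v\|^2\approx_{\eps/2}b_{uv}^\top\Gamma^\gamma b_{uv}.
\]
If $\gamma\le\eps/(2n^2)$, then also $\|z_u-z_v\|^2\approx_\eps b_{uv}^\top\cL_\cH^\dagger b_{uv}$.
\end{lemma}

\begin{proof}
Write $\cL_\cH+\gamma I=M^\top M$, where $M$ has a weighted incidence row for each edge of $\cH$ and a row $\sqrt\gamma\,\chi_u^\top$ for each node. Take $Q$ as in Theorem~\ref{thm:tools}(iv) with accuracy $\eps/4$, and put $z_u=q^{-1/2}QM\Gamma^\gamma\chi_u$. The estimates follow from $\|M\Gamma^\gamma y\|^2=y^\top\Gamma^\gamma y$.

One endpoint of each edge of $\cH$ draws the signs of that edge and sends them to the other. Each node then knows its row of $M^\top Q^\top$, and $q$ calls to Proposition~\ref{prop:solver} give all the $z_u$. The estimated quantities are at least $n^{-\cO(1)}$, so numerical errors are negligible for a suitable $N=n^{\cO(1)}$. The last claim follows from $\lambda_2(\cL_\cH)\ge n^{-2}$.
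\end{proof}

Apply the lemma with $\cH=\cG$ and let neighbors exchange their vectors. This proves Result~\ref{res:m}(b).

\subsection{Proof of Result~\ref{res:sparse} via uniform grounding}
Let $R'_{uv}$ denote resistance in $\cH$, and define
\[
a^\gamma_{uv}\triangleq\chi_u^\top\Gamma^\gamma b_{uv}=\Gamma^\gamma_{uu}-\Gamma^\gamma_{uv}.
\]
This is the potential of $u$ in the grounded network when a unit current enters at $u$ and leaves at $v$. It is the signal that $u$ will look for. The noise caused by the test currents of other edges will be controlled by $\Gamma^\gamma_{uu}$. The following lemma makes the two comparable.

\begin{lemma}\label{lem:ground}
Let $u\ne v$ and $R=R'_{uv}$.
\begin{enumerate}
\item[(i)] For every $\gamma>0$ we have $0\le a^\gamma_{uv}\le R$.
\item[(ii)] There is a power of two $\gamma\in\big(\frac1{2nR},\frac1R\big]$ such that, after possibly exchanging $u$ and $v$,
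\[
a^\gamma_{uv}\ge R/3\qquad\text{and}\qquad\Gamma^\gamma_{uu}\le2R.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write
\[
\Sc(\cL_\cH+\gamma I,\{u,v\})=\begin{bmatrix}c+g_u&-c\\-c&c+g_v\end{bmatrix},\qquad c,g_u,g_v\ge0.
\]
Its determinant is $\Delta=c(g_u+g_v)+g_ug_v>0$, and its inverse is a principal submatrix of $\Gamma^\gamma$. Hence
\begin{equation}\label{eq:two}
\Gamma^\gamma_{uu}=\frac{c+g_v}\Delta,\qquad a^\gamma_{uv}=\frac{g_v}\Delta,
\end{equation}
and symmetrically for $v$. Thus $a^\gamma_{uv}$ and $a^\gamma_{vu}$ are nonnegative, and their sum is $b_{uv}^\top\Gamma^\gamma b_{uv}\le R$. This proves (i).

Next we show that $c\le1/R$. Let $F=\cN\setminus\{u,v\}$ and $B=(\cL_\cH)_{FF}$. Let $\omega_u,\omega_v\ge0$ be the vectors of edge weights from $u$ and $v$ to $F$. Then
\[
c=-(\cL_\cH)_{uv}+\omega_u^\top(B+\gamma I)^{-1}\omega_v.
\]
At $\gamma=0$ this is the effective conductance $1/R$. Since $\cH$ is connected, $B$ is a positive definite grounded Laplacian. So $B^{-1}-(B+\gamma I)^{-1}=\gamma B^{-1}(B+\gamma I)^{-1}$ is entrywise nonnegative, which gives $c\le1/R$.

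The function $\psi(\gamma)=\max\{\Gamma^\gamma_{uu},\Gamma^\gamma_{vv}\}$ satisfies $\frac1{n\gamma}\le\psi(\gamma)\le\frac1\gamma$ and $\psi(\gamma)\le2\psi(2\gamma)$. Let $\gamma$ be the largest power of two with $\psi(\gamma)\ge R$. Then $\psi(\gamma)<2R$, and $\gamma$ lies in the stated interval. Name the two nodes so that $\Gamma^\gamma_{uu}=\psi(\gamma)$. By \eqref{eq:two}, $g_v\ge g_u$, so $g_v>0$; also $g_u\Gamma^\gamma_{uu}\le1$. Therefore
\[
\frac1{a^\gamma_{uv}}=c\Big(1+\frac{g_u}{g_v}\Big)+g_u\le\frac2R+\frac1{\Gamma^\gamma_{uu}}\le\frac3R.\qedhere
\]
\end{proof}

We now use the lemma to turn a coarse sparsifier into an accurate one.

\begin{proposition}\label{prop:refine}
Suppose that a neighbor-aware network has a known subgraph $\cH$ with $\tO(n)$ edges and $\cL_\cH\approx_2\cL$. With $\tO(n/\eps^2)$ messages, it can compute w.h.p.\ a known subgraph $\cH^+$ with $\cO(n\eps^{-2}\log^2n)$ edges and $\cL_{\cH^+}\approx_\eps\cL$.
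\end{proposition}

\begin{proof}
Since $\exp(2)<8$, the matrices $\cL_\cH$ and $\cL$ agree within a factor of $8$, and so do $R'_e$ and $R_e$. Comparing diagonals shows that the weights of $\cH$ are at most $8n\max_ew_e$. Let $\Pi$ be the set of powers of two in $[n^{-c_2},n^{c_2}]$. We take the constant $c_2$ so large that this interval contains every $[R'_e,4R'_e]$ and every value of $\gamma$ given by Lemma~\ref{lem:ground}(ii). Note that $|\Pi|=\cO(\log n)$.

Let $k$ be an even integer equal to a large multiple of $\log n$. Let $s=\Theta(\eps^{-2}\log^2n)$ be a power of two, at least $k$ and large enough for Lemma~\ref{lem:matrix}. Let $\bar w_e$ be $w_e$ rounded up to a power of two. The algorithm is as follows.

\begin{enumerate}
\item Apply Lemma~\ref{lem:jl} to $\cH$ with constant accuracy, once for each $\gamma\in\Pi$ and once for a small $\gamma$. Each node $u$ learns $\Gamma^\gamma_{uu}$ within a factor of two for every $\gamma\in\Pi$. It also gets a vector $z_u$ such that, for $e=\{u,v\}$, the pair $z_u,z_v$ determines a number $r_e\in\Pi$ with $R'_e\le r_e\le4R'_e$.

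\item Generate $k$-wise independent edge values $\theta_e$, uniform on the multiples of $\min\Pi$ in $(0,1]$. For $r\in\Pi$, put
\[
\cE_r\triangleq\{e\in\cE:\theta_e\le s\bar w_er\}.
\]
Each node knows its edges in every $\cE_r$.

\item For each $(r,\gamma)\in\Pi^2$, make $\cO(s\log n)$ independent trials. In a trial, generate pairwise independent uniform edge signs $\xi_e$, put $d=\sum_{e\in\cE_r}\xi_eb_e$, and compute $x=\Gamma^\gamma d$ by Proposition~\ref{prop:solver}. Each node can form its entry of $d$ by itself.

If its estimate of $\Gamma^\gamma_{uu}$ is at most $4r$, node $u$ then tests each of its edges $e\in\cE_r$. It computes the median-of-means of $\xi_e\,(b_e)_u\,x_u$ over the trials, and \emph{flags} $e$ if the result is at least $r/20$.

\item The endpoints of every flagged edge $e$ exchange their vectors $z$ and compute $r_e$. They put $p_e\triangleq\min\{1,s\bar w_er_e\}$, and keep $e$ with weight $w_e/p_e$ if $\theta_e\le p_e$.
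\end{enumerate}

Condition on the success of Step 1. The numbers $p_e$ are now defined for \emph{all} edges, whether or not the endpoints learn them, and they do not depend on $\theta$. Define the target sample
\[
\cS\triangleq\{e\in\cE:\theta_e\le p_e\}.
\]
The events $e\in\cS$ are $k$-wise independent and have probabilities $p_e\ge\min\{1,sw_eR_e/8\}$. By Lemma~\ref{lem:matrix}, w.h.p.\ the edges of $\cS$ with weights $w_e/p_e$ have Laplacian $\approx_\eps\cL$. These weights are integers because each $p_e$ is a power of two. It remains to show that all edges of $\cS$ are flagged, and that only $\cO(sn)$ edges are flagged.

\emph{The tests are accurate.} Consider a triple $(u,r,\gamma)$ for which $u$ runs its tests, so that $\Gamma^\gamma_{uu}\le8r$. Put
\[
\phi=\Gamma^\gamma\chi_u,\qquad V=\sum_{e\in\cE_r}(b_e^\top\phi)^2.
\]
By nonnegativity of $\Gamma^\gamma$ and Lemma~\ref{lem:ground}(i), the entries of $\phi$ lie in $[0,\Gamma^\gamma_{uu}]$. So each term of $V$ is at most $64r^2$. Since $\mP(e\in\cE_r)\le2sw_er$,
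\[
\mE V\le2sr\,\phi^\top\cL\phi\le16sr\,\phi^\top(\cL_\cH+\gamma I)\phi=16sr\,\Gamma^\gamma_{uu}\le128sr^2.
\]
Lemma~\ref{lem:scalar} gives $V\le128r^2(2s+k)\le384sr^2$ for all these triples, w.h.p. Fix such an outcome of $\theta$.

In a trial, $x_u=\sum_{f\in\cE_r}\xi_f\,b_f^\top\phi$. For $e=\{u,v\}\in\cE_r$, pairwise independence gives
\[
\mE\big[\xi_e(b_e)_ux_u\big]=\phi_u-\phi_v=a^\gamma_{uv},\qquad\mE\big[x_u^2\big]=V.
\]
Thus $\cO(s\log n)$ trials suffice for every tested value to be within $r/100$ of $a^\gamma_{uv}$, w.h.p. This includes the solver error for a suitable $N=n^{\cO(1)}$.

\emph{Every edge of $\cS$ is flagged.} Let $e\in\cS$ and $r=r_e$, so that $e\in\cE_r$. By Lemma~\ref{lem:ground}(ii), we can write $e=\{u,v\}$ and choose $\gamma\in\Pi$ so that
\[
\Gamma^\gamma_{uu}\le2R'_e\le2r,\qquad a^\gamma_{uv}\ge R'_e/3\ge r/12.
\]
The first inequality ensures that $u$ tests $e$. The second ensures that $u$ flags it, as $\frac1{12}-\frac1{100}>\frac1{20}$. Hence Step 4 keeps exactly $\cS$.

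\emph{Few edges are flagged.} If $u$ flags $e=\{u,v\}$ for the pair $(r,\gamma)$, then Lemma~\ref{lem:ground}(i) gives $R'_e\ge a^\gamma_{uv}\ge r/25$. Since $e\in\cE_r$, it follows that
\[
\theta_e\le50sw_eR'_e\le400sw_eR_e.
\]
By Foster's identity, the expected number of edges with $\theta_e\le400sw_eR_e$ is at most $400sn$. By Lemma~\ref{lem:scalar}, their number is $\cO(sn)$ w.h.p.

\emph{Cost.} Steps 1--3 make $\tO(s)$ broadcasts and $\tO(s)$ solves on $\cH$, each costing $\tO(n)$ messages. Step 4 sends $\tO(1)$ messages per flagged edge. The total is $\tO(n/\eps^2)$.
\end{proof}

To prove Result~\ref{res:sparse}, give the spanning tree $\cT$ unit weights, and let $\cG_i$ be $\cG$ with the weight of each tree edge increased by $2^i$. Each $\cG_i$ with $0\le i\le\cO(\log n)$ is a network in our model. Choose the least $i_0$ with $2^{i_0}\ge n^3\max_ew_e$. Since $b_eb_e^\top\preceq n\cL_\cT$ for every edge, we have $\cL_\cT\preceq\cL\preceq2^{i_0}\cL_\cT$. Consequently, consecutive matrices in the list
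\[
2^{i_0}\cL_\cT,\quad\cL_{\cG_{i_0}},\quad\cL_{\cG_{i_0-1}},\quad\dots,\quad\cL_{\cG_0},\quad\cL
\]
are related by $\approx_1$. The first belongs to a known subgraph with $n-1$ edges. A subgraph that is $\approx_1$ one entry is $\approx_2$ the next, so Proposition~\ref{prop:refine} moves us one place along the list. We use accuracy $1$ in all steps but the last, and accuracy $\eps$ in the last. The bounds on the size and the weights of each output do not depend on the previous one, so they do not accumulate. There are $\cO(\log n)$ steps, which proves Result~\ref{res:sparse}.

\subsection{Proof of Result~\ref{res:labels} via repeated sampling}

\emph{Part (a).} Applying Lemma~\ref{lem:jl} to an accurate sparsifier would cost $\tO(n/\eps^4)$ messages. We instead average over many independent coarse sparsifiers. All matrices below act on $\one^\perp$.

Compute $\cH$ with $\cL_\cH\approx_{1/20}\cL$. Run Step 1 in the proof of Proposition~\ref{prop:refine} once, and condition on success so far. Repeating Steps 2--4 with accuracy $1/20$ and fresh randomness defines independent target samples, each of which is recovered w.h.p.\ with $\tO(n)$ messages. Write their Laplacians as $\cL_i=\cL^{1/2}(I+X_i)\cL^{1/2}$. By Lemma~\ref{lem:matrix},
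\[
\mE X_i=0,\qquad\mE\|X_i\|^2\le40^{-2}+2n^52^{-k}\le10^{-2}.
\]
Generate $4$-wise independent uniform edge signs and put $d=\sum_{e\in\cE}\xi_e\sqrt{w_e}\,b_e$. Starting from $x^0=0$, run $t=\Theta(\log n)$ steps of
\begin{equation}\label{eq:unbiased}
x^i=x^{i-1}+\cL_\cH^\dagger(d-\cL_ix^{i-1}).
\end{equation}
Let $x$ be the result, and let $x'$ be the result of a second run with the same $d$ and new samples. The pair $(x,x')$ costs $\tO(n)$ messages.

Put $J=\cL^{1/2}\cL_\cH^\dagger\cL^{1/2}$ and $\zeta=\cL^{\dagger/2}d$, and note that $\|I-J\|\le0.06$. Then $\cL^{1/2}x^i=Y_i\zeta$, where
\[
Y_0=0,\qquad Y_i=(I-J-JX_i)Y_{i-1}+J.
\]
The matrix $X_i$ is independent of $Y_{i-1}$, and $\mE\|I-J-JX_i\|^2\le1/4$. Induction gives
\[
\mE Y_t=I-(I-J)^t,\qquad\big(\mE\|Y_t\|^2\big)^{1/2}\le2\|J\|\le3.
\]
For fixed $g,g'\perp\one$, the independence of the signs gives $\mE\langle g,\zeta\rangle\langle g',\zeta\rangle=\langle g,g'\rangle$ and $\mE\langle g,\zeta\rangle^4\le3\|g\|^4$.

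Let $f=\cL^{\dagger/2}b_{uv}$, so that $\|f\|^2=R_{uv}$, and consider
\[
W_{uv}\triangleq(x_u-x_v)(x'_u-x'_v)=\langle Y_t^\top f,\zeta\rangle\,\langle (Y'_t)^\top f,\zeta\rangle.
\]
Since $Y_t$, $Y'_t$ and $\zeta$ are independent, these identities and the Cauchy--Schwarz inequality yield
\[
\mE W_{uv}=\|\mE Y_t^\top f\|^2=(1+\cO(2^{-t}))R_{uv},\qquad
\mE W_{uv}^2\le3\big(\mE\|Y_t^\top f\|^2\big)^2\le243R_{uv}^2.
\]
Generate $\cO(\eps^{-2}\log n)$ independent pairs $(x,x')$, and let the label of $u$ list its entries $(x_u,x'_u)$. The median-of-means of $W_{uv}$ is a function of the two labels, and w.h.p.\ it is $\approx_\eps R_{uv}$ for all pairs.

This analysis concerns the target samples and exact arithmetic. W.h.p.\ all samples are recovered and satisfy $\|X_i\|\le1/40$. On that event \eqref{eq:unbiased} is a contraction in $\|\cdot\|_\cL$, so with $N=n^{\cO(1)}$ the computed labels differ from the exact ones by an arbitrarily small inverse polynomial. This proves (a).

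\emph{Part (b).} Compute $\cH$ with $\cL_\cH\approx_{\eps/4}\cL$. Then
\[
\|\cL_\cH^\dagger d-\cL^\dagger d\|_\cL\le(\exp(\eps/4)-1)\|\cL^\dagger d\|_\cL\le\tfrac\eps2\|\cL^\dagger d\|_\cL.
\]
As $\|\cL^\dagger d\|_\cL\ge n^{-\cO(1)}$, one call to Proposition~\ref{prop:solver} on $\cH$ finishes the proof.

\emph{Part (c).} Compute $\cH$ with $\cL_\cH\approx_{1/20}\cL$, and let $\lambda=\lambda_2(\cL_\cH)$. Let $y$ have independent entries uniform on $[-1,1]$. A unit eigenvector for $\lambda$ has an entry of magnitude at least $n^{-1/2}$, so w.h.p.\ its inner product with $y$ has magnitude at least $n^{-\cO(1)}$. Therefore
\[
n^{-\cO(1)}\le\lambda^t\|(\cL_\cH^\dagger)^ty\|\le\sqrt n,
\]
and $\|(\cL_\cH^\dagger)^ty\|^{-1/t}\approx_{1/20}\lambda$ for a suitable $t=\cO(\log n)$. We compute this vector by $t$ solves, subtracting the mean before each one. Precision $N=n^{\cO(t)}$ suffices, and $\log N$ is still polylogarithmic in $n$. This completes the proof of Result~\ref{res:labels}.

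\subsection{Proof of Result~\ref{res:lower} via counting}
Suppose that a graph depends on $q$ independent fair bits. Let $B$ be a set of one or two nodes whose initial knowledge does not depend on these bits, but whose outputs determine them whenever the algorithm succeeds. We claim that $B$ receives $\Omega(1+q/\log n)$ messages in expectation.

Fix all private random bits. The outputs of $B$ are then determined by the messages that it receives, each described by its round, its directed edge and its content. There are at most $2^{c\ell\log n}$ histories with at most $\ell$ messages, for some constant $c$. Hence the probability that the algorithm succeeds while $B$ receives at most $\ell$ messages is at most $2^{c\ell\log n-q}$. For $\ell=\lfloor(q-1)/(c\log n)\rfloor$ this is at most $1/2$. Averaging over the private bits, $B$ receives at least $\ell+1$ messages with probability at least $1/6$, which proves the claim.

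\emph{Part (a).} Take a hub $o$, a set $\cN_1$ of $q$ nodes and a set $\cN_2$ of $n-q-1$ nodes. Join every node of $\cN_1$ to every node of $\cN_2$ with weight $1$, and join $o$ to every node of $\cN_2$ with weight $n^2$. Join $o$ to each $v\in\cN_1$ with weight $1$ or $n^2$, according to a fair bit. This graph has $\Theta(nq)$ edges.

Let $u\in\cN_2$. If $w_{ov}=n^2$, then $R_{uv}\le2/n^2$. If $w_{ov}=1$, then $v$ has weighted degree at most $n$, so $R_{uv}\ge1/n$. The outputs of $u$ therefore determine all $q$ bits. Summing the claim over $u\in\cN_2$ gives $\Omega(nq/\log n)$ messages on average over the bits, and hence for some choice of them.

\emph{Part (b).} Take $\lfloor n/4\rfloor$ disjoint four-cycles, and connect them and any leftover nodes by a fixed set of bridges. In a cycle $u,u',v',v$, put $w_{uv}=1$ and $w_{uu'}=w_{vv'}=n^2$, and let $w_{u'v'}$ be $1$ or $n^2$ according to a fair bit. Then $R_{uv}\ge1/2$ in the first case and $R_{uv}\le3/n^2$ in the second. The labels of $u$ and $v$ determine this bit, although neither node sees it initially. The claim with $q=1$ and $B=\{u,v\}$, summed over the cycles, gives $\Omega(n)$ messages.

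\section{Conclusions}\label{sec:concl}
For constant accuracy and polynomially many rounds, we determined the worst-case message complexity of effective resistances in the model of Section~\ref{sec:model}, up to polylogarithmic factors. It is $m$ if every node must list the resistances of its edges. It is $n$ if nodes know their neighbors and it is enough to hold resistance labels. In neighbor-aware networks, $\tO(n)$ messages also give a spectral sparsifier and approximate electrical potentials. We leave open whether the load can be made polylogarithmic on every edge, whether the same bounds hold in asynchronous networks, and what the optimal dependence on $\eps$ is.

\appendix
\section{Supporting Results}\label{sec:app}

\begin{lemma}\label{lem:scalar}
Let $y_e\in[0,1]$ be $k$-wise independent, and let $y=\sum_ey_e$ have mean at most $\mu$. Then $\mP(y\ge2(\mu+k))\le2^{-k}$.
\end{lemma}

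\begin{proof}
Fix $e_1,\dots,e_j$ with $j<k$. Separating these indices from the others in the sum $y$ gives
\[
\mE[y_{e_1}\cdots y_{e_j}\,y]\le(j+\mu)\,\mE[y_{e_1}\cdots y_{e_j}].
\]
Summing over $e_1,\dots,e_j$ and using induction gives $\mE y^k\le(\mu+k)^k$. Now apply Markov's inequality.
\end{proof}

The next lemma is a version of the sampling theorems of \cite{SS,DMV}. We include a proof of the form that we need.

\begin{lemma}\label{lem:matrix}
Let $n^{-\cO(1)}\le\eps\le1$, let $k=\Theta(\log n)$ be even, and let $s\ge c\,\eps^{-2}\log^2n$ for a sufficiently large constant $c$. Suppose that the events $e\in\cS$ are $k$-wise independent, with probabilities $p_e\ge\min\{1,sw_eR_e/8\}$. Put
\[
\cL_\cS=\sum_{e\in\cS}\frac{w_e}{p_e}b_eb_e^\top,\qquad X=\cL^{\dagger/2}(\cL_\cS-\cL)\cL^{\dagger/2}.
\]
Then $\mE X=0$, $\|X\|\le n^2$ always, and $\mP(\|X\|>\eps/2)\le2n2^{-k}$. If $\|X\|\le\eps/2$, then $\cL_\cS\approx_\eps\cL$.
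\end{lemma}

\begin{proof}
Write $X=\sum_eX_e$, where $X_e=(\mathbb{I}[e\in\cS]/p_e-1)\,w_e\cL^{\dagger/2}b_eb_e^\top\cL^{\dagger/2}$ has mean zero. Terms with $p_e=1$ vanish. The others satisfy
\[
\|X_e\|\le\frac{w_eR_e}{p_e}\le\frac8s\le1,\qquad\sum_e\mE X_e^2\preceq\frac8sI.
\]
In particular $\|X\|\le n^2$. If the events were fully independent, Theorem~\ref{thm:tools}(v) with $t=\eps/4$ would give
\[
\mE\tr X^k\le n\Big[(\eps/4)^k+n^{2k}\cdot2n\exp(-\eps^2s/384)\Big]\le2n(\eps/4)^k,
\]
by the choice of $s$. Since $\tr X^k$ is a polynomial of degree $k$ in the indicators, its expectation is the same under $k$-wise independence. As $k$ is even, $\|X\|^k\le\tr X^k$, and Markov's inequality gives the tail bound. The last claim follows from $\exp(-\eps)\le1-\eps/2$ and $1+\eps/2\le\exp(\eps)$.
\end{proof}

\end{document}
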